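\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\title{Error Floors of Min-Max Greedy Active Learning\\ for Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust active learning for Gaussian process regression reduces the worst expected posterior variance over a set of target distributions.
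\citet{takeno} proved convergence for a constrained approximation of the min-max greedy rule and set the exact rule aside because of its computational cost.
This paper shows that paying that cost can destroy convergence, even if $b$ inputs are optimized jointly in each step.
For the Mat\'ern-$\nu$ kernel on $[0,1]^d$, the outcome depends on whether $\nu+d/2$ is an integer.
If it is, the variance left after infinitely many labels is $\Theta(b^{-2\nu/d})$ in the worst case over ambiguity sets and finite initial designs.
If it is not, every $b\ge d+1$ guarantees convergence, although the worst-case rate is polynomially slower than that of the constrained method.
Thus, for half-integer $\nu$, a fixed batch size can guarantee convergence exactly when $d$ is even.
We also show that $d+1$ is the smallest batch size that works for all analytic kernels.
\end{abstract}

\section{Introduction}

Active learning (AL) chooses which inputs to label when labels are costly.
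For Gaussian process regression (GPR), a standard choice is the input that most reduces the posterior variance averaged over a target distribution.
Distributionally robust AL (DRAL) replaces this average by the worst average over an \emph{ambiguity set} of distributions.

\citet{takeno} analyzed DRAL for GPR.
Their greedy method starts from the rule that minimizes the worst-case variance after the next label.
To avoid a min-max problem, they freeze the current worst distribution.
To obtain a proof, they also restrict the candidates to sufficiently uncertain inputs.
The resulting variance is $O(\gamma_T/T)$ after $T$ queries, where $\gamma_T$ is the maximum information gain.
One might therefore expect to improve the method by undoing both modifications, and to improve it further by optimizing several inputs at once.

This paper determines what that approach can achieve.
The exact rule makes progress only if a batch helps all worst distributions simultaneously.
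Whether such a batch exists depends on the zeros of the posterior covariance, which $\gamma_T$ does not describe.

Our contributions are the following:
\begin{enumerate}
\item For Mat\'ern kernels with $\nu+d/2\in\NN$, we show that no batch size $b$ guarantees convergence, and that the worst-case limit is $\Theta(b^{-2\nu/d})$. Infinitely many noisy labels can thus be worth only as much as $O(b)$ noiseless ones.
\item For all other Mat\'ern kernels and all analytic kernels, we show convergence whenever $b\ge d+1$. This threshold is sharp over analytic kernels. For the maximum variance on a ball with the squared exponential (SE) kernel, the threshold is exactly $d$, and below it the rule queries a single point forever.
\item For every Mat\'ern kernel and every fixed $b$, we show that the $O(\gamma_T/T)$ guarantee fails by at least a polynomial factor.
\end{enumerate}

\section{Background}

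\subsection{GPR Model}

Let $\cX\subset\RR^d$ be compact, and let $k$ be a continuous kernel on $\RR^d$ with $k(x,x)\le1$ on $\cX$.
We write $\cH$ for its reproducing kernel Hilbert space on $\RR^d$, $\|\cdot\|$ for the norm of $\cH$, and $\phi_x=k(x,\cdot)$.
The model is $f\sim\mathcal{GP}(0,k)$ with independent Gaussian label noise of variance $\sigma^2>0$.
A \emph{design} $D=(x_i)$ is a finite list of points of $\cX$, with repetitions allowed, and $D+B$ denotes concatenation.
The posterior mean is $\mu_D$, and the posterior covariance is
\[
k_D(x,y)=\langle\phi_x,C_D\phi_y\rangle,\qquad
C_D=\Bigl(I+\sigma^{-2}\sum_i\phi_{x_i}\otimes\phi_{x_i}\Bigr)^{-1}.
\]
It is the reproducing kernel for the norm $\|u\|_D^2=\|u\|^2+\sigma^{-2}\sum_iu(x_i)^2$.
The variance $\sigma_D^2(x)=k_D(x,x)$ satisfies
\begin{align}
\sigma_D^2(x)&=\sup_{u\in\cH\setminus\{0\}}u(x)^2/\|u\|_D^2,\label{eq:var}\\
\sigma_{D+B}^2(a)&=\sigma_D^2(a)-k_D(a,B)\bigl(k_D(B,B)+\sigma^2I\bigr)^{-1}k_D(B,a).\label{eq:update}
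\end{align}
If $k(x,x)=1$, the choice $u=\phi_x$ gives
\begin{equation}
\sigma_D^2(x)\ge\Bigl(1+\sigma^{-2}\sum_ik(x,x_i)^2\Bigr)^{-1}\ge\bigl(1+|D|/\sigma^2\bigr)^{-1},\label{eq:low}
\end{equation}
with equality throughout when all $x_i=x$.
If $N$ inputs satisfy $\|\phi_{x_i}-\phi_x\|\le\delta$, averaging their labels gives
\begin{equation}
\sigma_D^2(x)\le\delta^2+\sigma^2/N.\label{eq:up}
\end{equation}
We write $U(z,r)$ for the open Euclidean ball and $p(g)=\int g\,dp$ for a measure $p$.

\paragraph{Kernels:}
We call $k$ \emph{analytic} if $x\mapsto\phi_x$ is a real analytic map from $\RR^d$ to $\cH$.
Examples are polynomial kernels and the SE kernel $\exp(-|x-y|^2/(2\ell^2))$.
The Mat\'ern-$\nu$ kernel has $k(x,x)=1$ and spectral density proportional to $(\lambda^2+|\omega|^2)^{-s}$, where $\lambda>0$ and
\[
s=\nu+d/2 .
\]
Its space $\cH$ is the Sobolev space $H^s(\RR^d)$ with an equivalent norm.
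On $[0,1]^d$, it has $\gamma_T=\Theta(T^{d/(2\nu+d)})$, and every $u\in\cH$ that vanishes on the grid $\{0,1/m,\dots,1\}^d$ satisfies
\begin{equation}
\max_{[0,1]^d}|u|\le Cm^{-\nu}\|u\|\label{eq:grid}
\end{equation}
\citep[Table~1 and Proposition~6]{janz}.

\subsection{Constrained DRAL}

Let $\cP$ be a nonempty, weakly closed set of distributions on $\cX$.
The worst-case error and the worst-case variance are
\[
E(D)=\max_{p\in\cP}p\bigl((f-\mu_D)^2\bigr),\qquad V(D)=\max_{p\in\cP}p(\sigma_D^2).
\]
Taking the closure or the convex hull of a set of distributions changes neither supremum.

\begin{proposition}[{\citealp[Theorem~4.2]{takeno}}]\label{prop:takeno}
Suppose that each query $x$ satisfies $\sigma_D^2(x)\ge V(D)$ for the current design $D$.
Then $V\le C_1\gamma_T/T$ after $T$ queries, where $C_1=2/\log(1+\sigma^{-2})$.
\end{proposition}

The cited theorem concerns their greedy method, but its proof uses only this constraint.
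It also applies from any initial design, because initial labels only lower the variances at the queried inputs.

\section{Problem Statement and Its Property}\label{sec:problem}

\subsection{Problem Statement}

Fix a batch size $b\ge1$ and an initial design $D_0$.
A \emph{run} of the min-max greedy rule is a sequence of designs satisfying
\begin{equation}
D_{t}=D_{t-1}+B_t,\qquad B_t\in\argmin_{B\in\cX^b}V(D_{t-1}+B).\label{eq:rule}
\end{equation}
The minimum exists by continuity.
For $b=1$, this is the exact rule in Section~4.1 of \citet{takeno}.
The values $V(D_t)$ decrease to a limit $V_\infty$.
We define the \emph{error floor} of $k$ on $\cX$ as
\[
\Phi_b=\sup V_\infty ,
\]
where the supremum is over ambiguity sets, initial designs, and runs.
By Proposition~\ref{prop:takeno}, the corresponding quantity for the constrained method is zero whenever $\gamma_T=o(T)$.

\subsection{Properties of the Limit}

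Along a run, the positive operators $C_{D_t}$ decrease, so they converge strongly to an operator $C_\infty$.
Since $\{\phi_x:x\in\cX\}$ is compact, $k_{D_t}$ converges uniformly on $\cX^2$ to $k_\infty(x,y)=\langle\phi_x,C_\infty\phi_y\rangle$.
Let $\sigma_\infty^2(x)=k_\infty(x,x)$.
In the limit, every batch is useless to some worst distribution:

\begin{lemma}\label{lem:stall}
For every run and every $B\in\cX^b$, there is $p\in\cP$ such that $p(\sigma_\infty^2)=V_\infty$ and $k_\infty(a,x)=0$ for all $a\in\supp p$ and $x\in B$.
\end{lemma}

Let $\bar\sigma_B(a)=\sup\{|u(a)|:\|u\|\le1,\ u|_B=0\}$, which is the posterior standard deviation given noiseless values on $B$.

\begin{corollary}\label{cor:upper}
Every run satisfies $V_\infty\le\inf_{B\in\cX^b}\max_{p\in\cP}p(\bar\sigma_B^2)$.
\end{corollary}

A positive limit also prevents convergence of the prediction error, in both the Bayesian and the frequentist settings:

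\begin{lemma}\label{lem:error}
Suppose that $V_\infty>0$.
If $f\sim\mathcal{GP}(0,k)$, then $\EE[E(D_t)]\ge V_\infty$ for all $t$.
Moreover, there is a fixed $f\in\cH$ with $\|f\|\le1$ such that $\liminf_t\EE[E(D_t)]>0$ under any zero-mean noise.
\end{lemma}

The three proofs are in Appendix~\ref{app:problem}.

\section{Main Results and Analysis}\label{sec:main}

The proofs for this section are in Appendix~\ref{app:main}.

\subsection{Small Batches}

The rule already fails for the maximum posterior variance, with no initial labels and no ties.

\begin{theorem}\label{thm:ball}
Let $\cX=\{|x|\le\rho\}$, let $\cP$ contain all distributions on $\cX$, and let $D_0$ be empty.
Suppose that $k(x,y)=\kappa(|x-y|)$ is either the SE kernel with $b\le d-1$, or a Mat\'ern kernel with $\nu\ge1/2$, $d\ge2$, and $b=1$.
Then the run is unique and queries only the origin.
In particular, $V_\infty=1-\kappa(\rho)^2$.
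\end{theorem}

With another kernel and ambiguity set, failure persists for one more input per batch.

\begin{proposition}\label{prop:poly}
For every $d$, there are a kernel with polynomial features on a ball in $\RR^d$ and an ambiguity set such that, for every $b\le d$, the run from the empty design is unique and has $V_\infty>0$.
\end{proposition}

\subsection{Convergence with $d+1$ Inputs per Batch}

\begin{theorem}\label{thm:conv}
Let $\cX$ be the closure of its interior.
If $k$ is analytic, or Mat\'ern with $\nu+d/2\notin\NN$, then $\Phi_b=0$ for every $b\ge d+1$.
If $k$ is analytic and $\cP$ contains all distributions on $\cX$, then $V_\infty=0$ already for $b\ge d$.
\end{theorem}

The batch size needed is independent of the number of worst distributions.
For these kernels, a nonzero function $k_\infty(a,\cdot)$ cannot vanish on an unsampled ball.
Hence each suitably chosen input lowers the dimension of the set of points that the batch does not help.
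Proposition~\ref{prop:poly} shows that $d+1$ is optimal over analytic kernels.
Theorem~\ref{thm:ball} shows that $d$ is optimal in the second statement for the SE kernel.

\subsection{Sharp Error Floor}

The remaining Mat\'ern kernels behave differently for every batch size.

\begin{theorem}\label{thm:floor}
Let $\cX=[0,1]^d$, and let $k$ be Mat\'ern with $\nu+d/2\in\NN$.
There are $c,C>0$, depending only on $k$ and $d$, such that
\[
c\,b^{-2\nu/d}\le\Phi_b\le C\,b^{-2\nu/d}\qquad\text{for all }b\ge1 .
\]
The lower bound holds even if ties in Eq.~\eqref{eq:rule} must be broken lexicographically.
\end{theorem}

The construction keeps $b+1$ unsampled holes equally bad, so that every batch misses one of them.
The worst distributions also share a little mass outside the holes, and the rule spends its labels there.
Those labels make the holes more nearly independent.
The correlation between holes then decays faster than the benefit of sampling outside them, so the rule never enters a hole.

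\begin{corollary}
For a Mat\'ern kernel on $[0,1]^d$, some $b$ has $\Phi_b=0$ if and only if $\nu+d/2\notin\NN$.
For $\nu\in\{1/2,3/2,5/2,\dots\}$, this holds if and only if $d$ is even.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:conv} and~\ref{thm:floor}.
\end{proof}

\subsection{Lower Bound on the Rate}

Even where the rule converges, it does not have the guarantee of the constrained method.

\begin{theorem}\label{thm:rate}
Let $\cX=[0,1]^d$, let $k$ be any Mat\'ern kernel, and fix $b$ and $\sigma$.
There is $c>0$ with the following property.
For every positive multiple $T$ of $b$, there are an initial design and a set $\cP$ of $b+1$ distributions such that, after $T$ queries, every run has
\[
V\ge c\,T^{-2\nu/(3\nu+2d)}.
\]
\end{theorem}

On the same instances, Proposition~\ref{prop:takeno} gives $O(T^{-2\nu/(2\nu+d)})$.
That proposition also covers the exact rule with $b=1$ once its candidates are constrained.
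For the exact rule, therefore, the uncertainty constraint cannot simply be dropped.

\section{Related Work}

When $\cP$ contains all distributions, $V$ is the maximum mean squared error criterion for computer experiments \citep{sacks}.
The closest negative result known to us is that of \citet{krause}, who showed that greedy maximization of a minimum of submodular functions can be arbitrarily poor at a fixed budget.
Descent methods can also stall on nonsmooth convex objectives \citep{wolfe}.
Theorems~\ref{thm:ball} and~\ref{thm:floor} concern an unlimited budget and fixed standard kernels, and we give matching positive results.

For a single target, \citet{hubotter} analyzed variance reduction under a submodularity assumption, and \citet{mussmann} studied its approximation ratio in linear regression.
Neither result covers the maximum over $\cP$.
\citet{bect} proved consistency of one-step designs for criteria where zero gain implies zero uncertainty.
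Lemma~\ref{lem:stall} is a deterministic form of their limiting argument, and our results address when that implication holds for $V$.

The condition $\nu+d/2\in\NN$ is the classical condition for a Mat\'ern field to be Markov \citep[see][]{lindgren}.
Our covariance estimate, Lemma~\ref{lem:screen}, adapts to noisy data the energy argument for Lagrange functions of \citet{hangelbroek}, which goes back to Matveev.
For noninteger $s$, we use the antilocality of $(\lambda^2-\Delta)^s$ \citep{segal,murata}.
We include a short proof by the heat semigroup method known from nonlocal inverse problems \citep{ghosh}.
To our knowledge, these properties have not previously been linked to the convergence of min-max designs.

\section{Conclusion}

This paper studied the exact greedy rule underlying DRAL for GPR.
For Mat\'ern kernels, no fixed batch size recovers the guarantee of the constrained approximation.
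The worst-case limit is $\Theta(b^{-2\nu/d})$ in the Markov case, and it is zero for $b>d$ otherwise.

\paragraph{Limitation and Future Work:}
Theorems~\ref{thm:floor} and~\ref{thm:rate} use specially chosen initial designs and ambiguity sets; we have not proved them from an empty design.
For non-Markov Mat\'ern kernels, we have not determined the smallest sufficient batch size, and we do not claim that the exponent in Theorem~\ref{thm:rate} is sharp.
For the SE kernel with general ambiguity sets, the case $b=d$ remains open.

\begin{thebibliography}{99}
\bibitem[Bect et~al.(2019)]{bect} J.~Bect, F.~Bachoc, and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25, 2019.
\bibitem[Ghosh and Uhlmann(2021)]{ghosh} T.~Ghosh and G.~Uhlmann. The Calder\'on problem for nonlocal operators. arXiv:2110.09265, 2021.
\bibitem[Hangelbroek et~al.(2010)]{hangelbroek} T.~Hangelbroek, F.~J. Narcowich, and J.~D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.}, 42, 2010.
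\bibitem[H\"ubotter et~al.(2024)]{hubotter} J.~H\"ubotter, B.~Sukhija, L.~Treven, Y.~As, and A.~Krause. Transductive active learning: Theory and applications. \emph{NeurIPS}, 2024.
\bibitem[Janz et~al.(2026)]{janz} D.~Janz, A.~Akhavan, and A.~B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
\bibitem[Krause et~al.(2008)]{krause} A.~Krause, H.~B. McMahan, C.~Guestrin, and A.~Gupta. Robust submodular observation selection. \emph{JMLR}, 9, 2008.
\bibitem[Lindgren et~al.(2011)]{lindgren} F.~Lindgren, H.~Rue, and J.~Lindstr\"om. An explicit link between Gaussian fields and Gaussian Markov random fields: The stochastic partial differential equation approach. \emph{J. R. Stat. Soc. B}, 73, 2011.
\bibitem[Murata(1973)]{murata} M.~Murata. Anti-locality of certain functions of the Laplace operator. \emph{J. Math. Soc. Japan}, 25, 1973.
\bibitem[Mussmann(2026)]{mussmann} S.~Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
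\bibitem[Pr\'ekopa(1973)]{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math.}, 34, 1973.
\bibitem[Sacks et~al.(1989)]{sacks} J.~Sacks, W.~J. Welch, T.~J. Mitchell, and H.~P. Wynn. Design and analysis of computer experiments. \emph{Statistical Science}, 4, 1989.
\bibitem[Segal and Goodman(1965)]{segal} I.~E. Segal and R.~W. Goodman. Anti-locality of certain Lorentz-invariant operators. \emph{J. Math. Mech.}, 14, 1965.
\bibitem[Takeno et~al.(2025)]{takeno} S.~Takeno, Y.~Okura, Y.~Inatsu, et~al. Distributionally robust active learning for Gaussian process regression. arXiv:2502.16870, 2025.
\bibitem[Wolfe(1975)]{wolfe} P.~Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. \emph{Math. Programming Study}, 3, 1975.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:problem}}\label{app:problem}

\subsection{Proof of Lemma~\ref{lem:stall}}

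Let $\Delta_B(a)=k_\infty(a,B)(k_\infty(B,B)+\sigma^2I)^{-1}k_\infty(B,a)\ge0$.
The rule gives $V(D_{t+1})\le V(D_t+B)$.
By Eq.~\eqref{eq:update} and uniform convergence,
\[
\max_{p\in\cP}p(\sigma_\infty^2)=V_\infty\le\max_{p\in\cP}p(\sigma_\infty^2-\Delta_B).
\]
A maximizer $p$ on the right therefore has $p(\sigma_\infty^2)=V_\infty$ and $p(\Delta_B)=0$.
Since $\Delta_B$ is continuous, it vanishes on $\supp p$, and so does $k_\infty(\cdot,B)$. \qed

\subsection{Proof of Corollary~\ref{cor:upper}}

Fix $B$, take $p$ from Lemma~\ref{lem:stall}, and let $a\in\supp p$.
The function $u=C_\infty\phi_a$ vanishes on $B$.
Since $0\preceq C_\infty\preceq I$, we have $\|u\|^2\le u(a)=\sigma_\infty^2(a)$.
Thus $\sigma_\infty^2(a)\le\bar\sigma_B(a)\|u\|\le\bar\sigma_B(a)\sigma_\infty(a)$.
Integrating $\sigma_\infty^2\le\bar\sigma_B^2$ against $p$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:error}}

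The design does not depend on the labels.
In the Bayesian setting, $\EE[p((f-\mu_D)^2)]=p(\sigma_D^2)$ for each $p$, which gives the first claim.
For fixed $f\in\cH$, we have $f-\EE\mu_D=C_Df$, and hence $\EE[E(D)]\ge p((C_Df)^2)$.
Choose $p\in\cP$ and $a\in\supp p$ with $\sigma_\infty(a)>0$, and put $f=\phi_a$.
Then $p((C_{D_t}f)^2)\to p(k_\infty(a,\cdot)^2)>0$. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:ball}}

We first show that, for every batch $B$, there is $a$ with $|a|=\rho$ and
\begin{equation}
k(a,x)=\kappa(\rho)k(0,x)\qquad\text{for all }x\in B.\label{eq:orth}
\end{equation}
For the SE kernel, take $a$ orthogonal to the $b\le d-1$ points.
For the Mat\'ern kernel, the integral formula for the Bessel function gives
\[
\kappa(r)\propto\int_{r}^\infty(t^2-r^2)^{\nu-1/2}e^{-\lambda t}\,dt .
\]
For $\nu\ge1/2$, the integrand is log-concave on the cone $\{t>|r|\}$.
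Marginals of log-concave functions are log-concave \citep{prekopa}, and $\kappa(0)=1$, so $\kappa(\rho+r)\le\kappa(\rho)\kappa(r)$.
Thus, for $x\ne0$, the difference of the two sides of Eq.~\eqref{eq:orth} is nonpositive at $a=-\rho x/|x|$.
It is nonnegative at $a=\rho x/|x|$ because $\kappa$ decreases.
The sphere is connected, so the difference has a zero.
For $x=0$, any $a$ on the sphere works.

Now suppose that $D$ contains only the origin, and let $T=|D|+b$.
By Eq.~\eqref{eq:orth}, $f(a)-\kappa(\rho)f(0)$ is independent of $f(0)$ and the labels on $D+B$.
Hence, by Eq.~\eqref{eq:low},
\[
V(D+B)\ge\sigma_{D+B}^2(a)=1-\kappa(\rho)^2+\kappa(\rho)^2\sigma_{D+B}^2(0)\ge1-\frac{\kappa(\rho)^2T}{T+\sigma^2}.
\]
The last inequality is strict unless $B=(0,\dots,0)$.
For that batch, $\sigma_{D+B}^2(y)=1-\kappa(|y|)^2T/(T+\sigma^2)$ for all $y$, so equality holds throughout.
Induction completes the proof. \qed

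\subsection{Proof of Proposition~\ref{prop:poly}}

Let $\cX=\{|x|\le2\}$, let $x^{(1)}$ denote the first coordinate, and put $z=(2,0,\dots,0)$.
Define
\[
g(x)=\frac{2+x^{(1)}}4,\qquad
\psi(x)=\frac{4-(x^{(1)})^2}{80}\,\bigl(2x,\,1-|x|^2\bigr)\in\RR^{d+1},
\]
and $k(x,y)=g(x)g(y)+\psi(x)^\top\psi(y)$.
On $\cX$, we have $0\le g\le1$ and $|\psi|\le1-g$, so $k(x,x)\le1$.
Write $f=\xi_0g+\xi^\top\psi$ with independent standard Gaussian coefficients.
Then $f(z)=\xi_0$ and $f(-z)=0$.

Let $v=\frac12\min_{|a|\le1}|\psi(a)|^2>0$.
Let $\cP$ consist of the distributions
\[
p_a=\alpha_a\delta_a+\beta_a\delta_z+(1-\alpha_a-\beta_a)\delta_{-z},\qquad
\alpha_a=\frac{v}{|\psi(a)|^2},\quad\beta_a=\frac12-\alpha_ag(a)^2,\quad|a|\le1 .
\]
Here $\alpha_a,\beta_a\in[0,1/2]$.

Suppose that $D$ contains only $z$.
The directions of $\psi(a)$, $|a|\le1$, cover a closed hemisphere of $\RR^{d+1}$.
Thus, for any batch $B$ with $b\le d$, some such $\psi(a)$ is orthogonal to $\psi(x)$ for all $x\in B$.
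For this $a$, the variable $\xi^\top\psi(a)$ is independent of $\xi_0$ and the labels, so
\[
p_a(\sigma_{D+B}^2)=v+\tfrac12\sigma_{D+B}^2(z).
\]
If $B=(z,\dots,z)$, this identity holds for every $a$.
Since $k(z,x)=g(x)<1$ for $x\in\cX\setminus\{z\}$, Eq.~\eqref{eq:low} shows that this batch is the unique minimizer.
By induction, $V_\infty=v$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

We use the following form of antilocality, in which $k$ is viewed as a function of $x-y$.

\begin{lemma}\label{lem:anti}
Let $k$ be Mat\'ern with $s\notin\NN$, and let $\zeta$ be a compactly supported distribution.
If $k*\zeta$ vanishes on a nonempty open set disjoint from $\supp\zeta$, then $\zeta=0$.
\end{lemma}

\begin{proof}
Shrink the open set to a ball $U$ at positive distance from $\supp\zeta$.
Let $w(t,\cdot)=e^{t\Delta}\zeta$ be the heat evolution of $\zeta$.
On $U$, the function $w$ and each of its derivatives are $O(e^{-c/t})$ for $t>0$.
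Hence
\[
J_\alpha(x)=\int_0^\infty t^{\alpha-1}e^{-\lambda^2t}w(t,x)\,dt
\]
is smooth on $U$ for every $\alpha\in\RR$.
By the Fourier transform, $J_s$ is a positive multiple of $k*\zeta$.
Integration by parts gives $(\lambda^2-\Delta)J_\alpha=(\alpha-1)J_{\alpha-1}$.
Since $s\notin\NN$, it follows that $J_{s-j}=0$ on $U$ for all integers $j\ge0$.

Fix $x\in U$ and substitute $r=1/t$.
All moments of $r^{-s-1}e^{-\lambda^2/r}w(1/r,x)$ on $(0,\infty)$ vanish.
This function decays exponentially, so it is zero.
Thus the analytic function $w(1,\cdot)$ vanishes on $U$, and hence on $\RR^d$.
Taking the Fourier transform gives $\zeta=0$.
\end{proof}

Suppose that $V_\infty>0$, and let $A=\{a\in\cX:\sigma_\infty^2(a)\ge V_\infty\}$.
By Lemma~\ref{lem:stall}, the functions $k_\infty(x,\cdot)$, $x\in B$, have a common zero in $A$ for every batch $B$.
We construct a batch for which they do not.

\paragraph{Step 1: Regularity of the limit.}
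We claim that there are an open ball $U\subset\cX$ and a closed set $S$ such that:
\begin{enumerate}
\item[(i)] $A\cap S$ is countable;
\item[(ii)] for $x\in U$, the function $k_\infty(x,\cdot)$ is analytic outside $S\cup\{x\}$;
\item[(iii)] for $a\in A$, we have $k_\infty(x,a)\ne0$ for almost every $x\in U$.
\end{enumerate}
For analytic $k$, take $S=\emptyset$ and any ball $U\subset\cX$.
Property (iii) holds because $k_\infty(\cdot,a)$ is analytic on $\RR^d$ and is nonzero at $a$.

For Mat\'ern $k$, let $S$ be the closure of the set of all inputs.
By Eq.~\eqref{eq:up}, every point with $\sigma_\infty>0$ has a neighborhood that receives only finitely many labels.
This proves (i).
Since $\cX$ is the closure of its interior, it also gives a ball $U\subset\cX\setminus S$.

For $a\in\cX$, the function $C_{D_t}\phi_a$ is the convolution of $k$ with a finite signed measure on $S\cup\{a\}$.
Convolution with $k$ is an isomorphism from $H^{-s}$ to $\cH$.
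Passing to the limit, we obtain $k_\infty(a,\cdot)=k*\zeta_a$ with $\supp\zeta_a\subset S\cup\{a\}$.
The kernel is analytic away from the origin, so this function is analytic outside $S\cup\{a\}$, which proves (ii).
If $a\in A$, then $\zeta_a\ne0$.
By Lemma~\ref{lem:anti}, $k_\infty(a,\cdot)$ then vanishes on no nonempty open subset of $U\setminus\{a\}$, which proves (iii).

\paragraph{Step 2: Reduction of the dimension.}
Call a set \emph{$m$-thin} if it is covered by countably many analytic submanifolds of $\RR^d\setminus S$ of dimension at most $m$.
A $(-1)$-thin set is empty.
The zero set of a nonzero analytic function $g$ on a connected $m$-dimensional such manifold is $(m-1)$-thin.
Indeed, in a chart, every zero lies in one of the hypersurfaces $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$.

Let $A'\subset A$ be $m$-thin.
Choose a countable set $Z\subset A$ that contains $A\cap S$ and a dense subset of $A'\cap M$ for each covering manifold $M$.
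By (iii), there is $x\in U$ with $k_\infty(x,a)\ne0$ for all $a\in Z$.
Every component of $M\setminus\{x\}$ that meets $A'$ also meets $Z$.
By (ii), $k_\infty(x,\cdot)$ is analytic and not identically zero on that component.
If $x\in A'$, then $k_\infty(x,x)>0$.
Therefore, $\{a\in A':k_\infty(x,a)=0\}$ is $(m-1)$-thin.

The set $A\setminus S$ is $d$-thin.
After $d+1$ reductions, we obtain $d+1$ inputs with no common zero in $A\setminus S$.
They have none in $A\cap S$ by the choice of $Z$.
This is the required contradiction for $b\ge d+1$.

Finally, let $k$ be analytic and let $\cP$ contain all distributions.
Then $\sigma_\infty^2=V_\infty$ on $A$.
The analytic function $\sigma_\infty^2$ vanishes at any accumulation point of the input sequence, so it is not constant.
Hence $A$ is $(d-1)$-thin, and $d$ reductions suffice. \qed

\subsection{Proof of Theorem~\ref{thm:floor}}

For $b\ge2^d$, the upper bound follows from Corollary~\ref{cor:upper} and Eq.~\eqref{eq:grid} with $m=\lfloor b^{1/d}\rfloor-1$.
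For smaller $b$, it follows from $V\le1$.

For the lower bound, we first record a consequence of scaling that holds for every Mat\'ern kernel.
For $z\in\RR^d$ and $R\le1$, there is a smooth function $u$ with
\begin{equation}
0\le u\le1,\qquad u(z)=1,\qquad\supp u\subset U(z,R),\qquad\|u\|^2\le CR^{-2\nu}.\label{eq:bump}
\end{equation}
We also need to know that an annulus of small variance blocks correlation.

\begin{lemma}\label{lem:screen}
Let $s\in\NN$, $0<r\le1$, and $\rho,w>0$.
Suppose that $\sigma_D^2\le r^{4s}$ on $\{y:\rho\le|y-z|\le\rho+w\}$.
If $|a-z|\le\rho$ and $|x-z|\ge\rho+w$, then
\[
|k_D(a,x)|\le Cr^{-s}e^{-cw/r},
\]
where $c,C>0$ depend only on $k$ and $d$.
\end{lemma}

\begin{proof}
Since $s$ is an integer, $\|u\|^2=\sum_{|\alpha|\le s}c_\alpha\int|\partial^\alpha u|^2$ with all $c_\alpha>0$.
For $u=k_D(a,\cdot)$, define the measure
\[
\cE(O)=\sum_{|\alpha|\le s}c_\alpha\int_O|\partial^\alpha u|^2+\sigma^{-2}\sum_{x_i\in O}u(x_i)^2 .
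\]
Its total mass is $\sigma_D^2(a)\le1$.
All cutoffs below take values in $[0,1]$ and have derivatives of order $j$ bounded by $Cr^{-j}$.

Let $\psi$ be a cutoff that equals one on $U(y,r)$ and is supported in $U(y,2r)$.
Then $\|\psi u\|_D^2\le Cr^{-2s}\cE(U(y,2r))$.
By Eq.~\eqref{eq:var},
\begin{equation}
u(y')^2\le C\sigma_D^2(y')\,r^{-2s}\cE(U(y,2r))\qquad\text{for }y'\in U(y,r).\label{eq:local}
\end{equation}
Suppose that $U(y,r)$ lies in the annulus.
The scaled inequality for intermediate derivatives and Eq.~\eqref{eq:local} give, for $|\beta|\le s$,
\begin{equation}
r^{2|\beta|-2s}\int_{U(y,r)}|\partial^\beta u|^2
\le C\int_{U(y,r)}\Bigl(r^{-2s}u^2+\sum_{|\alpha|=s}|\partial^\alpha u|^2\Bigr)
\le C\cE(U(y,2r)).\label{eq:inter}
\end{equation}

Let $\Theta(t)=\cE(\{|y-z|>t\})$, and take $\rho\le t\le\rho+w-5r$.
Let $\chi$ be a cutoff that equals zero for $|y-z|\le t+2r$ and one for $|y-z|\ge t+3r$.
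The reproducing property gives $\langle u,\chi u\rangle_D=\chi(a)u(a)=0$.
By the Leibniz rule,
\[
\Theta(t+5r)\le\int\chi\,d\cE\le C\sum_{|\beta|<|\alpha|\le s}r^{|\beta|-s}\int_{\Sigma}|\partial^\alpha u|\,|\partial^\beta u|,
\]
where $\Sigma=\{t+2r\le|y-z|\le t+3r\}$.
Cover $\Sigma$ by the balls of radius $r$ around a maximal $r$-separated subset of $\Sigma$.
The doubled balls have bounded overlap and lie in $\{t<|y-z|<t+5r\}$.
By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:inter},
\[
\Theta(t+5r)\le C\bigl(\Theta(t)-\Theta(t+5r)\bigr).
\]
Thus $\Theta(t+5r)\le\frac{C}{1+C}\Theta(t)$, and iteration yields $\Theta(\rho+w-2r)\le Ce^{-cw/r}$.
Equation~\eqref{eq:local} with $y=y'=x$ completes the proof.
\end{proof}

We now construct the run in stages, each with its own ambiguity set.
We then show that the union of these sets produces the same run.

\paragraph{Step 1: Geometry and parameters.}
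Let $R=1/(8\lceil(b+1)^{1/d}\rceil)$.
Choose $z_0,\dots,z_b$ such that the balls $U(z_j,4R)$ are disjoint and lie in $\cX$.
By Eqs.~\eqref{eq:var} and~\eqref{eq:bump}, there is $v\ge c\,b^{-2\nu/d}$, with $c$ depending only on $k$ and $d$, such that
\begin{equation}
\sigma_D^2(z_j)\ge8v\qquad\text{whenever $D$ avoids }U(z_j,R).\label{eq:hole}
\end{equation}
From now on, constants may also depend on $b$ and $\sigma$.
Define
\[
\rho_n=(2-2^{-n})R,\qquad\rho_n'=\frac{\rho_{n-1}+\rho_n}2,\qquad
W_n=\cX\setminus\bigcup_jU(z_j,\rho_n),\qquad\varepsilon_n=4^{-4sn}.
\]
Let $q_n$ be $2^{-n}$ times Lebesgue measure on $W_n$, and let $|q_n|$ be its mass.
Since the sets $W_n$ decrease, $q_n-q_{n+1}\ge q_{n+1}$.

For a design $D$, let $x$ attain $M=\max_{W_n}\sigma_D^2$.
Because $s\in\NN$ implies $\nu\ge1/2$, we have $\|\phi_x-\phi_y\|^2\le C|x-y|$.
Therefore, $k_D(x,y)\ge M/2$ for $|y-x|\le cM^2$.
For $t\le R$, at least a fraction $2^{-d}$ of $U(x,t)$ lies in $W_n$.
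Indeed, if $|x-z_j|\le3R$ for some $j$, the half-ball facing away from $z_j$ does, and otherwise all of $U(x,t)\cap\cX$ does.
Equation~\eqref{eq:update} now gives
\begin{equation}
q_n(\sigma_D^2-\sigma_{D+x}^2)\ge c_02^{-n}M^{2d+2},\label{eq:gain}
\end{equation}
with $c_0>0$ independent of $n$ and $D$.

We use stages $n=n_0+1,n_0+2,\dots$, where $n_0$ is chosen below.
Stage $n$ has $N_n=\lceil3c_0^{-1}\varepsilon_n^{-2d-2}\rceil$ batches and ends with a design $D^{(n)}$.
The initial design $D^{(n_0)}$ is a $c\varepsilon_{n_0}$-net in $W_{n_0}$, with each point repeated $\lceil2\sigma^2/\varepsilon_{n_0}\rceil$ times.
It has at most $C\varepsilon_{n_0}^{-d-1}$ inputs.
By Eq.~\eqref{eq:up}, its variance on $W_{n_0}$ is at most $\varepsilon_{n_0}$ for small $c$.

Hence $|D^{(n)}|\le\Lambda^n$ for some $\Lambda\ge1$ independent of $n$ and $n_0$.
With $c,C$ from Lemma~\ref{lem:screen}, put
\[
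g_n=\frac{c_02^{-n}}{(1+\Lambda^n/\sigma^2)^{2d+2}},\qquad
\tau_n=C4^{s(n-1)}e^{-cR2^{n-3}},\qquad
e_n=\frac b{\sigma^2}\sum_{l\ge n}N_l\tau_l^2 .
\]
By Eq.~\eqref{eq:low}, the right side of Eq.~\eqref{eq:gain} is at least $g_n$ whenever $|D|\le\Lambda^n$.
The sequence $g_n$ decreases exponentially, while $e_n$ decreases faster than every exponential.
We can thus choose $n_0\ge1$ such that
\begin{equation}
6e_n\le g_{n+1}\ \text{ for all }n>n_0,\qquad
\varepsilon_{n_0}\le v,\qquad2^{-n_0}+2\sum_{n>n_0}e_n\le v.\label{eq:n0}
\end{equation}
Let $K_j$ be the closed ball of radius $\rho_{n_0}$ around $z_j$.

\paragraph{Step 2: Definition of stage $n$.}
Suppose inductively that $D^{(n-1)}$ extends $D^{(n_0)}$, avoids every $U(z_j,R)$, and has variance at most $\varepsilon_{n-1}$ on $W_{n-1}$.
Define $h_{n_0+1}=3v$ and, for later stages,
\begin{equation}
h_n=h_{n-1}+(q_{n-1}-q_n)\bigl(\sigma^2_{D^{(n-1)}}\bigr)-2e_{n-1}.\label{eq:h}
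\end{equation}
The masses of $q_{n-1}-q_n$ telescope, so Eq.~\eqref{eq:n0} gives $h_n\in[2v,4v]$.
The current variance is at least $8v$ at $z_j$ by Eq.~\eqref{eq:hole}, and at most $v$ on the boundary of $K_j$.
By continuity, there are $a_{n,j}\in K_j$ with
\[
(1-|q_n|)\,\sigma^2_{D^{(n-1)}}(a_{n,j})=h_n,\qquad j=0,\dots,b .
\]
Define
\[
p_{n,j}=q_n+(1-|q_n|)\delta_{a_{n,j}},\qquad
F_n(D)=\max_jp_{n,j}(\sigma_D^2),\qquad G_n(D)=h_n+q_n(\sigma_D^2).
\]
Then $F_n\le G_n$ on all extensions of $D^{(n-1)}$.
In each of the $N_n$ steps of stage $n$, we add the lexicographically first batch that minimizes $F_n(D+B)$.

\paragraph{Step 3: Behavior in stage $n$.}
The annuli around $z_j$ with radii $[\rho_{n-1},\rho_n']$ and $[\rho_n',\rho_n]$ lie in $W_{n-1}$ and have width $2^{-n-1}R$.
Apply Lemma~\ref{lem:screen} with $r=4^{-(n-1)}$.
For every extension of $D^{(n-1)}$, Eq.~\eqref{eq:update} yields two facts:
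\begin{enumerate}
\item[(a)] A label outside $U(z_j,\rho_n')$ lowers the variance on $K_j$ by at most $\tau_n^2/\sigma^2$.
\item[(b)] A label inside $U(z_j,\rho_n')$ lowers the variance on $W_n$ by at most $\tau_n^2/\sigma^2$.
\end{enumerate}

We show by induction that all queries of stage $n$ avoid $\bigcup_jU(z_j,\rho_n')$.
Let $D$ be the current design.
Any batch $B$ misses at least one of these $b+1$ balls, say the $j$-th.
By (a), the variance at $a_{n,j}$ falls by at most $e_n$ between $D^{(n-1)}$ and $D+B$.
Consequently,
\begin{equation}
G_n(D+B)-e_n\le F_n(D+B)\le G_n(D+B)\qquad\text{for all }B\in\cX^b.\label{eq:approx}
\end{equation}
Suppose that a minimizing batch has a point in one of the balls.
By (b), deleting that point raises $G_n$ by at most $e_n$.
By Eq.~\eqref{eq:gain}, adding another point then lowers $G_n$ by at least $g_n$.
This exchange lowers $F_n$ by at least $g_n-2e_n>0$, a contradiction.

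Equations~\eqref{eq:gain} and~\eqref{eq:approx} also show that the selected batch satisfies
\begin{equation}
q_n(\sigma_D^2-\sigma_{D+B}^2)\ge c_02^{-n}M^{2d+2}-e_n\ge\tfrac12c_02^{-n}M^{2d+2}\ge\tfrac12g_n,\label{eq:progress}
\end{equation}
where $M=\max_{W_n}\sigma_D^2$.
If this maximum still exceeded $\varepsilon_n$ at the end of the stage, the $N_n$ batches would have lowered $q_n(\sigma_D^2)$ by more than $2^{-n}\ge|q_n|$.
This is impossible, so $D^{(n)}$ satisfies the induction hypothesis of Step~2.

All stages are now defined.
By (a), the variance at any point of any $K_j$ falls by at most $e_n$ in total after the start of stage $n$.

\paragraph{Step 4: One ambiguity set for all stages.}
Let $\cP$ be the closure of $\{p_{n,j}\}$, so that $V=\sup_lF_l$.
Let $D$ be the design just after some batch of stage $n$.
We show that $F_l(D)\le F_n(D)$ for every $l$.

The difference $G_i-G_{i+1}$ is nonincreasing as labels are added, since $q_i\ge q_{i+1}$.
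By Eq.~\eqref{eq:h}, it equals $2e_i$ at $D^{(i)}$.

First let $l>n$.
For $i\ge n$, the design $D^{(i)}$ extends $D$, so $G_i(D)-G_{i+1}(D)\ge2e_i$.
The variance at $a_{l,j}$ falls by at most $e_n$ between $D$ and $D^{(l-1)}$.
With Eq.~\eqref{eq:approx}, we obtain
\[
F_l(D)\le G_l(D)+e_n\le G_n(D)-e_n\le F_n(D).
\]

Next let $l<n$.
For $l\le i<n$, the design $D$ includes the first batch of stage $i+1$.
By $q_i-q_{i+1}\ge q_{i+1}$ and Eqs.~\eqref{eq:progress} and~\eqref{eq:n0},
\[
G_i(D)-G_{i+1}(D)\le2e_i-\tfrac12g_{i+1}\le-e_i\le-e_n .
\]
Therefore, $F_l(D)\le G_l(D)\le G_n(D)-e_n\le F_n(D)$.

We have shown that $V\ge F_n$ everywhere, with equality after each selected batch of stage $n$.
Thus the selected batch minimizes $V$, and every minimizer of $V$ also minimizes $F_n$.
The selected batch is therefore the lexicographically first minimizer in Eq.~\eqref{eq:rule}.
Along this run, $V(D)\ge h_n-e_n\ge v$, so $V_\infty\ge v\ge c\,b^{-2\nu/d}$. \qed

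\subsection{Proof of Theorem~\ref{thm:rate}}

Fix $b+2$ disjoint balls $U(z_j,4R_0)\subset\cX$, indexed by $j\in\{0,\dots,b,*\}$.
Constants may depend on $k,d,b,\sigma$.
Let $R=c_1T^{-1/(3\nu+2d)}$, where $c_1\le R_0$ will be small.
Put $U_j=U(z_j,R)$, $Y=\cX\setminus\bigcup_jU_j$, and $\eta=R^{\nu+d}$.

\paragraph{Step 1: Decoupling the holes.}
We first condition on the exact values of $f$ on $Y$.
This restricts Eq.~\eqref{eq:var} to functions vanishing on $Y$.
By smooth cutoffs, each such function is uniquely $\sum_ju_j+u_{\rm out}$, where $u_j\in\cH$ vanishes outside $U_j$ and $u_{\rm out}\in\cH$ vanishes on $\cX$.
Rescaling the Sobolev and Poincar\'e inequalities for functions supported in the unit ball gives
\begin{equation}
\|u_j\|_{L^\infty}\le CR^\nu\|u_j\|,\qquad\|u_j\|_{L^1}\le C\eta\|u_j\|.\label{eq:small}
\end{equation}
The inner product of $\cH$ is given by the Fourier multiplier $(\lambda^2+|\omega|^2)^s$, up to a constant.
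Its convolution kernel is smooth and rapidly decreasing away from the origin.
In particular, it is bounded and square integrable on $\{|x|\ge R_0\}$.
The supports of the summands are at least $R_0$ apart, so
\[
|\langle u_i,u_j\rangle|\le C\eta^2\|u_i\|\|u_j\|\quad(i\ne j),\qquad
|\langle u_j,u_{\rm out}\rangle|\le C\eta\|u_j\|\|u_{\rm out}\| .
\]

Let $\Pi$ be the orthogonal projection onto the functions vanishing on $\cX$, and let $D$ be any further design.
Minimizing over $u_{\rm out}$ leaves the quadratic form $Q(u)=\|u\|_D^2-\|\Pi u\|^2$ in $u=\sum_ju_j$.
Let $\tilde Q(u)=\sum_jQ(u_j)$.
For small $c_1$, we have $Q(u_j)\ge\|u_j\|^2/2$.
In the inner product of $\tilde Q$, the form $Q$ is therefore represented by $I+N$, where $N$ has zero diagonal blocks and norm at most $C\eta^2\le1/2$.

Define $\tilde\sigma_D^2(a)=\sup_uu(a)^2/\tilde Q(u)$.
This is the posterior variance of a Gaussian process with independent holes.
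For $a\in U_j$, it depends only on the inputs in $U_j$, and it is at most $CR^{2\nu}$ by Eq.~\eqref{eq:small}.
The representer of evaluation at $a$ lies in a single block.
Thus the linear term in $(I+N)^{-1}=I-N+N(I+N)^{-1}N$ contributes nothing to the variance at $a$.
The true variance consequently differs from $\tilde\sigma_D^2(a)$ by at most $C\eta^4R^{2\nu}=CR^{6\nu+4d}$.

We now replace exact conditioning by a finite design.
Take a sequence of inputs in $Y$ that accumulates at every point of $Y$.
The corresponding covariance operators fix the functions vanishing on $Y$.
By Eq.~\eqref{eq:up}, they tend to zero on each $\phi_y$, $y\in Y$.
Hence the posterior kernels converge uniformly on $\cX^2$ to the exactly conditioned kernel.
By Eq.~\eqref{eq:update}, a sufficiently long initial segment $D_0$ satisfies
\begin{equation}
|\sigma_{D_0+D}^2(a)-\tilde\sigma_D^2(a)|\le e:=C'R^{6\nu+4d}
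\qquad\text{for }a\in\bigcup_jU_j\text{ and }|D|\le T.\label{eq:dec}
\end{equation}

\paragraph{Step 2: The instance.}
By Eq.~\eqref{eq:bump}, there is $v=cR^{2\nu}$ such that $\tilde\sigma_D^2(z_j)\ge(1/v+|D|/\sigma^2)^{-1}$ for all $j$.
The function $\tilde\sigma_\emptyset^2$ is continuous and vanishes on the boundary of each hole.
Choose $a_j\in U_j$ with $\tilde\sigma_\emptyset^2(a_j)=v$, and let
\[
\cP=\bigl\{\tfrac12\delta_{a_j}+\tfrac12\delta_{z_*}:j=0,\dots,b\bigr\}.
\]
If $|D|\le T$ and $D$ misses at least one of $U_0,\dots,U_b$, Eq.~\eqref{eq:dec} gives
\begin{equation}
\bigl|V(D_0+D)-\tfrac12v-\tfrac12\tilde\sigma_D^2(z_*)\bigr|\le e.\label{eq:trap}
\end{equation}
For $|D|\le T$, we have $\tilde\sigma_D^2(z_*)\ge c\,c_1^{2\nu}/T$.
One more label at $z_*$ therefore lowers this variance by at least $c\,c_1^{4\nu}T^{-2}$.
On the other hand, $e=C'c_1^{6\nu+4d}T^{-2}$.
Choose $c_1$, independently of $T$, so that this decrease exceeds $4e$ and $e\le v/4$.

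Suppose that all queries so far lie in $U_*$.
Every next batch misses one of the other $b+1$ holes, so Eq.~\eqref{eq:trap} applies to it.
If the batch has a point outside $U_*$, moving that point to $z_*$ strictly lowers $V$.
By induction, the first $T$ queries of every run lie in $U_*$.
Equation~\eqref{eq:trap} then gives $V\ge v/2-e\ge v/4$, which is the claimed bound. \qed

\end{document}
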